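\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\mS}{\mathcal S}
\newcommand{\mA}{\mathcal A}
\newcommand{\mF}{\mathcal F}
\newcommand{\mG}{\mathcal G}
\newcommand{\mK}{\mathcal K}
\newcommand{\mR}{\mathcal R}
\newcommand{\mW}{\mathcal W}
\newcommand{\mH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}{Assumption}

\title{Reinforcement Learning from a Low-Rank $Q^*$ Alone:\\ Every Discount Factor under State Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
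\maketitle

\begin{abstract}
We study reinforcement learning with a generative model when the optimal $Q$-function, viewed as a state-by-action matrix, has rank $r$ and unknown factors. Under this assumption, sample complexity proportional to $|\mS|+|\mA|$ was known only for short horizons. Results for long horizons require a suboptimality gap, or low rank of much more than $Q^*$. We prove that low rank of $Q^*$ suffices for every discount factor $\gamma<1$ under classical coverage conditions on the dynamics. If the transition densities are bounded by $C$ with respect to a known distribution, then
\[
\widetilde O\Big(\poly\big(r,C,\tfrac1{1-\gamma}\big)\,\frac{|\mS|+|\mA|}{\epsilon^2}\Big)
\]
samples yield a policy that is $\epsilon$-optimal from that distribution. No anchors, incoherence or condition number are needed. Under the weaker condition of state concentrability, the same bound holds with a polynomial of degree $O(r)$. For Lipschitz problems with $d_1$ state and $d_2$ action dimensions, we obtain the rate $\widetilde O(\epsilon^{-(\max\{d_1,d_2\}+2)})$ for every $\gamma$. Under these conditions, this answers a question of Shah, Song, Xu and Yang. The results concern sample complexity; the algorithms are not computationally efficient in general.
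\end{abstract}

\section{Introduction}

The optimal $Q$-functions of many control tasks are close to low-rank matrices \cite{yang}. Such a matrix has about $r(|\mS|+|\mA|)$ degrees of freedom, so one hopes to learn it without visiting all $|\mS||\mA|$ state-action pairs. Shah, Song, Xu and Yang \cite{shah} achieved this by alternating Bellman backups with matrix estimation (ME) from known anchor rows and columns. A backup multiplies the error by $\gamma$, and the ME step multiplies it by a factor larger than one. Their guarantee therefore needs $\gamma$ to be small, and they asked for an extension to all $\gamma$.

The obstacle is that only the fixed point has low rank. The backup of any other value function may have full rank, so ME can fail on every matrix that value iteration meets before it converges. Sam, Chen and Yu \cite{sam} exhibited exponential error growth in a restricted observation model, and concluded that low rank of $Q^*$ is probably too weak an assumption. Their long-horizon results, and those of \cite{stoj}, strengthen it until the intermediate matrices have low rank too. This leaves the original question open:
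\begin{quote}
``{\em Can low rank be exploited over a long horizon when $Q^*$ is the only object that has it?}''
\end{quote}

\subsection{Our Contribution}

We show that it can, provided the dynamics do not concentrate on small sets of states. The conditions we use are the standard ones from approximate dynamic programming \cite{munos,ms}. They impose no rank constraint on rewards, transitions or suboptimal policies. Write $H=1/(1-\gamma)$. Table \ref{tab} gives a comparison.

\begin{table}[t]
\centering\small
\caption{Conditions for $\widetilde O((|\mS|+|\mA|)/\epsilon^2)$ sample complexity with a generative model. The earlier results need no coverage, so ours do not subsume them.}
\label{tab}
\smallskip
\begin{tabular}{lllll}
\toprule
 & Low-rank object & Matrix regularity & Coverage & Horizon\\
\midrule
\cite{shah} & $Q^*$ & known anchors & none & small $\gamma$ only\\
\cite{sam} & $(P,R)$, or near-optimal $Q^\pi$ & incoherence, conditioning & none & $\poly(H)$\\
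\cite{stoj} & every $Q^\pi$ & spikiness, conditioning & none & $\poly(H)$\\
\midrule
Thm.~\ref{thm:main} & $Q^*$ & none & bounded density & $\poly(H)$\\
Thm.~\ref{thm:conc} & $Q^*$ & none & concentrability & $H^{r+O(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent{\bf Polynomial Sample Complexity.}
With bounded transition densities, we obtain the optimal dependence on $|\mS|$, $|\mA|$ and $\epsilon$ up to logarithms, and polynomial dependence on everything else (Theorem \ref{thm:main}). Approximate low rank is enough. The error is uniform over actions and averaged over states. It becomes uniform over states as well if anchor states are known or the state factor is incoherent (Corollary \ref{cor:sup}).

\medskip\noindent{\bf Learning from Failures of Matrix Estimation.}
If ME keeps failing on the backup of a function $V$, it exposes a small submatrix that is far from rank $r$. One of the transition densities in that submatrix must then correlate with $V^*-V$, and a step along it brings $V$ closer to $V^*$ in $L^2$. We cannot tell which density it is, so we follow all of them. The resulting candidates are exponentially many, but we show that they can share their samples.

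\medskip\noindent{\bf Degenerate Noise and Continuous Spaces.}
A second argument, based on a one-sided trace inequality for low-rank kernels, needs only state concentrability (Theorem \ref{thm:conc}). It covers systems in which the noise enters only some coordinates. Discretization then gives the rate of \cite{shah} for every $\gamma$ (Theorem \ref{thm:cont}).

\subsection{Related Work}

\noindent{\bf Reinforcement Learning.}
The closest works are those in Table \ref{tab}. The paper \cite{sam} also treats low-rank $Q^*$ with a suboptimality gap, at a cost that grows with the inverse squared gap. For $\gamma=0$, policy identification with $(|\mS|+|\mA|)/\epsilon^2$ samples is known for incoherent, well-conditioned matrices \cite{jedra}. Realizability of $Q^*$ alone can be exponentially hard even with known features \cite{weisz}. Under coverage conditions it is tractable for general classes \cite{xie,mfr}. Those bounds multiply the log-size of the class, here about $r(|\mS|+|\mA|)$, by a factor of at least $|\mA|$, so they do not improve on $|\mS||\mA|$.

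\medskip\noindent{\bf Matrix Estimation and Online Learning.}
Our estimator is a regularized form of the cross approximation \cite{gtz} used in \cite{shah}, with adaptive pivots as in \cite{beb}. Splitting a mistake-bounded learner into weighted copies when the correct feedback is unknown is a technique of Auer and Long \cite{al}, building on \cite{lw}. Section \ref{sec:conc} uses the objective of approximate linear programming \cite{dfvr}. It plays a learner against an Exp3-type adversary \cite{exp3}, as in multi-distribution learning \cite{hjz}. Its trace inequality refines the one used in \cite{rvr} by means of Minty's change of variables \cite{minty}.

\subsection{Organization}
Section \ref{sec:setup} sets up the problem. Section \ref{sec:alg} gives the main algorithm, Section \ref{sec:main} its guarantees, and Section \ref{sec:me} its ME subroutine. Section \ref{sec:conc} treats concentrability and continuous spaces. Section \ref{sec:disc} discusses optimality and limitations. Proofs are in the appendices.

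\section{Markov Decision Process and Structural Assumptions}\label{sec:setup}

\subsection{Markov Decision Process}
We consider a discounted MDP $(\mS,\mA,P,R,\gamma)$, with finite $\mS$ and $\mA$ unless stated otherwise. One sample at a chosen pair $(s,a)$ returns a next state drawn from $P(\cdot|s,a)$ and a reward with mean $R(s,a)$. Rewards are scaled to lie in $[0,1-\gamma]$, so all values lie in $[0,1]$. For $V:\mS\to\mathbb R$ and a policy $\pi:\mS\to\mA$, put
\[
Q_V=R+\gamma PV,\qquad TV=\max_aQ_V(\cdot,a),\qquad T_\pi V(s)=Q_V(s,\pi(s)).
\]
Thus $Q^*=Q_{V^*}$ and $V^*=TV^*$. The transition matrix of $\pi$ is $P_\pi$.

A reference distribution $\rho$ on $\mS$, such as the uniform one, is given. We write $\nu(f)=\int f\,d\nu$, $\ip fg=\rho(fg)$ and $\|f\|^2=\ip ff$. The positive and negative parts of $f$ are $f_+,f_-\ge0$. For a matrix $D$, $\|D\|_\infty$ is its largest absolute entry, and $\|D\|_{p,\infty}$ is the $L^p(\rho)$ norm of $s\mapsto\max_a|D(s,a)|$.

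\medskip\noindent{\bf Coverage.}
Let $\mR$ be the set of distributions $\rho P_{\pi_1}\cdots P_{\pi_n}$ with $n\ge0$. We use one of two conditions, with a known $C\ge1$.

\begin{assumption}[Bounded density]\label{as:dens}
$P(\cdot|s,a)\le C\rho$ for all $(s,a)$.
\end{assumption}
\begin{assumption}[State concentrability]\label{as:conc}
$\nu\le C\rho$ for all $\nu\in\mR$.
\end{assumption}

The first implies the second. Under either one, an estimate of $Q^*$ gives a policy. Indeed, if $\hat\pi$ is greedy for $\hat Q$, then $V^*-V^{\hat\pi}=\sum_{n\ge0}\gamma^nP_{\hat\pi}^ng$, where $0\le g=V^*-T_{\hat\pi}V^*\le2\max_a|\hat Q-Q^*|(\cdot,a)$. Hence
\begin{equation}\label{eq:policy}
\rho(V^*-V^{\hat\pi})\le2CH\,\|\hat Q-Q^*\|_{1,\infty}.
\end{equation}

\subsection{Low-Rank $Q^*$}
We say that $Q^*$ has \emph{rank $r$ up to $\zeta$} if $\|Q^*-M\|_\infty\le\zeta$ for an unknown matrix $M$ of rank at most $r$.

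This places no restriction on $P$. For any kernel and any rank-$r$ matrix $Q$ with $\|Q-\frac12\|_\infty\le\frac{1-\gamma}4$, the reward $R=Q-\gamma P\max_aQ$ is admissible and gives $Q^*=Q$. The backups $Q_V=Q^*+\gamma P(V-V^*)$ are then as unstructured as $P$.

\section{Algorithm: Learning from Failures of Matrix Estimation}\label{sec:alg}

Sections \ref{sec:alg}--\ref{sec:me} use Assumption \ref{as:dens}. The algorithm first replaces $\rho$ by its average with the uniform distribution, and doubles $C$. Norms under the original $\rho$ are at most $\sqrt2$ times the new ones. We may therefore assume $\rho(s)\ge1/(2|\mS|)$. With $p_{sa}=P(\cdot|s,a)/\rho$, the only consequence of Assumption \ref{as:dens} that we use is
\begin{equation}\label{eq:dens}
Pf(s,a)=\ip{p_{sa}}f,\qquad \|p_{sa}\|\le C.
\end{equation}

\subsection{Description of a Phase}
A phase receives $V_0\in[0,1]^\mS$ and $\Delta\le1$ with $\|V_0-V^*\|\le\Delta$, and halves this error bound. It works in the convex set
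\[
\mK=\{V\in[0,1]^\mS:\|V-V_0\|\le\Delta\},
\]
which contains $V^*$. Put $\eta=\Delta/(18C^3H^2)$ and $\lambda_j=2^{-j}$. Let $J$ be the least integer with $\lambda_J\le\eta/19$, and put $\theta=\lambda_J/(25C\Delta)$. Let $t$ be the least positive integer with
\begin{equation}\label{eq:t}
2^{\theta t}>e\,(1+t^2/\lambda_J^2)^r .
\end{equation}
Finally, put $\mu=\lambda_J/(4t)$ and $m=\lfloor9C^2\Delta^2/\mu^2\rfloor$.

The phase maintains a finite \emph{population} of candidates $V\in\mK$, each with a weight and a depth. It starts from $V_0$ alone, with weight $1$ and depth $0$. The \emph{share} of a set of candidates is its fraction of the total weight.

\begin{defn}\label{def:ref}
A \emph{refutation} is a set $\mW$ of candidates with share at least $\theta$, together with a list $\mH$ of at most $2t^2$ functions of norm at most $3C$, such that every $V\in\mW$ satisfies $\ip h{V^*-V}\ge\mu$ for some $h\in\mH$.
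\end{defn}

Each iteration has four steps.

\medskip\noindent{\bf Step 1. Averaging.}
Let $\bar V\in\mK$ be the weighted mean of the population.

\medskip\noindent{\bf Step 2. Matrix Estimation.}
Run the method of Section \ref{sec:me}. It returns either a refutation, in which case we go to Step 4, or an estimate $\hat Q$ of $Q_{\bar V}$.

\medskip\noindent{\bf Step 3. Bellman Test.}
Let $\pi$ be greedy for $\hat Q$, and let $\hat b=\max_a\hat Q(\cdot,a)-\bar V$.
\begin{itemize}
\item[(a)] If $\|\hat b_+\|\ge2\eta$, put $w=\hat b_+/\|\hat b_+\|$. Let $\hat h$ be an estimate of $h=w-\gamma\sum_s\rho(s)w(s)p_{s\pi(s)}$ with error at most $\mu/(2\Delta)$ in norm (Lemma \ref{lem:density}).
\item[(b)] Otherwise, if $\|\hat b_-\|\ge5C^2H\eta$, put $\hat h=h=-\hat b_-/\|\hat b_-\|$.
\item[(c)] Otherwise, end the phase and return $(\bar V,\hat Q)$.
\end{itemize}
In cases (a) and (b), put $\mH=\{\hat h\}$ and $\mW=\{V:\ip{\hat h}{V-\bar V}\le\eta/4\}$.

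\medskip\noindent{\bf Step 4. Branching.}
Replace each $V\in\mW$ by the children $\Pi_\mK\big(V+\frac{\mu}{9C^2}h\big)$, $h\in\mH$, where $\Pi_\mK$ is the $L^2(\rho)$ projection. Each child has $1/(4t^2)$ times the weight of its parent, and depth larger by one. Discard candidates of depth above $m$.

\subsection{Pseudo-Code}
\begin{algorithm}[h]
\caption{Low-rank reinforcement learning by refutation}\label{alg}
\begin{algorithmic}[1]
\STATE $V_0\gets0$.
\FOR{$\Delta=1,\frac12,\frac14,\dots$, ending with the first $\Delta\le\epsilon/(2C)$}
\STATE Reset the population to $\{V_0\}$.
\STATE Repeat Steps 1--4 until case (c) returns $(\bar V,\hat Q)$. Abort if the population becomes empty or more than $2m\log(4t^2)/\theta$ branching steps occur.
\STATE $V_0\gets\bar V$.
\ENDFOR
\STATE Output $\hat V=V_0$ and $\hat Q$.
\end{algorithmic}
\end{algorithm}

\section{Main Result: Sample Complexity for Every Discount Factor}\label{sec:main}

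\subsection{What Matrix Estimation Must Deliver}
The matrix $Q_{\bar V}$ is only known to be within about $C\Delta$ of rank $r$, while Step 3 needs it to the much finer accuracy $\eta$. In general this cannot be achieved from few entries. It becomes achievable once the method may return a refutation instead.

Fix $\epsilon,\delta\in(0,\frac12)$. Call a quantity \emph{moderate} if it is at most $(2rCH\log(2/\epsilon))^c$ for an absolute constant $c$. Every phase has $\Delta\ge\epsilon/(4C)$, and \eqref{eq:t} gives $t=O\big(\frac r\theta\log\frac r{\theta\lambda_J}\big)$. Hence $J$, $\Delta/\lambda_J$, $1/\theta$, $t$, $\Delta/\mu$, $m$ and the total number of iterations are moderate. Let $\ell\ge1$ be a confidence parameter.

\begin{prop}\label{prop:me}
Suppose $V^*\in\mK$ and $Q^*$ has rank $r$ up to $\mu$. There is a moderate $K_1$ such that Step 2 uses at most $K_1(|\mS|+|\mA|)\Delta^{-2}(\ell+\log(|\mS||\mA|))^2$ samples. With probability at least $1-K_1e^{-\ell}$, it returns either a refutation or a matrix $\hat Q$ with $\|\hat Q-Q_{\bar V}\|_{2,\infty}\le\eta$.
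\end{prop}

\subsection{Guarantees for Algorithm \ref{alg}}

\begin{thm}\label{thm:main}
There is an absolute constant $c$ such that the following holds with $K=(2rCH\log(2/\epsilon))^c$. Let $\gamma\in(0,1)$, let Assumption \ref{as:dens} hold, and let $Q^*$ have rank $r$ up to $\epsilon/K$. Then Algorithm \ref{alg}, with $\ell=\lceil\log(K/\delta)\rceil$, uses at most
\[
K\,\frac{|\mS|+|\mA|}{\epsilon^2}\,\log^2\frac{2|\mS||\mA|}{\delta}
\]
samples. With probability at least $1-\delta$,
\[
\|\hat Q-Q^*\|_{2,\infty}\le\epsilon\qquad\text{and}\qquad\|Q_{\hat V}-Q^*\|_\infty\le\epsilon .
\]
\end{thm}

By \eqref{eq:policy}, running the algorithm at accuracy $\epsilon/(2CH)$ gives an $\epsilon$-optimal policy from $\rho$. The second inequality lets us evaluate any entry of $Q^*$ by a one-step lookahead. Entrywise recovery thus reduces to a single matrix completion.

\begin{defn}
For $\kappa\ge1$, a finite set $\mS^\sharp\subset\mS$ is a \emph{$\kappa$-anchor set} if every row of $M$ is a linear combination of the rows in $\mS^\sharp$, with coefficients of $\ell_1$ norm at most $\kappa$.
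\end{defn}

The $r$ anchor states of \cite{shah} qualify, with $\kappa=r/\sigma_r(Q^*(\mS^\sharp,\mA^\sharp))$. Anchor actions need not be known.

\begin{cor}\label{cor:sup}
Suppose a $\kappa$-anchor set is known, and the hypotheses of Theorem \ref{thm:main} hold at accuracy $\epsilon/(10\kappa|\mS^\sharp|)$. Then $\widetilde O\big(\poly(r,C,H,\kappa,|\mS^\sharp|)(|\mS|+|\mA|)/\epsilon^2\big)$ samples give $\|\hat Q-Q^*\|_\infty\le\epsilon$ with probability at least $1-\delta$.

If every $f$ in the column space of $M$ satisfies $\|f\|_\infty\le\kappa_0\|f\|$, then $\lceil8\kappa_0^2\log(r/\delta)\rceil$ states drawn from $\rho$ form a $\sqrt2\kappa_0$-anchor set with probability at least $1-\delta$.
\end{cor}

\section{A Matrix Estimation Method Satisfying Proposition \ref{prop:me}}\label{sec:me}

\subsection{One Matrix}
Let $N$ be a matrix, and let $I$ and $B$ be lists of rows and columns of equal length, with repetitions allowed. For $\lambda>0$ and $X=N(I,B)$, predict $N(s,a)$ by
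\begin{equation}\label{eq:cross}
\Phi(s,a)=N(s,B)\,X^\top(XX^\top+\lambda^2\mathrm{Id})^{-1}N(I,a).
\end{equation}
Empty lists give $\Phi=0$. Define the potential $\Psi(X)=\det(\mathrm{Id}+XX^\top/\lambda^2)$, which equals $1$ for empty lists.

\begin{lem}\label{lem:det}
If appending $s$ to $I$ and $a$ to $B$ turns $X$ into $X'$, then
\[
\Psi(X')\ge\Psi(X)\big(1+(N(s,a)-\Phi(s,a))^2/\lambda^2\big).
\]
If $X\in[0,1]^{t\times t}$ is entrywise within $\lambda/t$ of a matrix of rank at most $r$, then $\Psi(X)\le e(1+t^2/\lambda^2)^r$.
\end{lem}

Many badly predicted pivots therefore certify that the pivot submatrix is far from rank $r$.

\subsection{A Population of Matrices at One Scale}\label{sec:scale}
Fix a scale $\lambda\in[\lambda_J,1]$ and a tolerance $q\in(0,1]$. To \emph{read} an entry means to draw
\[
n_\lambda=\Big\lceil8t^2\lambda^{-2}\big(\ell+m\log(2t^2)+\log(2|\mS||\mA|)\big)\Big\rceil
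\]
samples there. An entry is read at most once per call. For each candidate $V$, let $N_V(s,a)$ be the sample mean of the reward plus $\gamma V(s')$. Let $\bar N$ be the weighted mean of the $N_V$. All candidates use the same samples and the same lists $I,B$.

Let $\Phi_V$ be the prediction \eqref{eq:cross} for $N_V$. At each entry, clip the numbers $\Phi_V(s,a)$ to within $2C\Delta+3\lambda$ of their weighted median. Let $\bar\Phi(s,a)$ be the weighted mean of the clipped numbers.

\medskip\noindent{\bf Procedure.}
Start with empty lists, and repeat the following until they have length $t$.
\begin{enumerate}
\item Draw $\lceil\ell/q\rceil$ states independently from $\rho$, and read their rows.
\item If $|\bar\Phi-\bar N|\le2\lambda$ throughout these rows, return $\bar\Phi$.
\item Otherwise choose a violating entry $(s,a)$, append $s$ to $I$ and $a$ to $B$, and read column $a$.
\end{enumerate}
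A candidate \emph{misses} a pivot $(s,a)$ if $|\Phi_V-N_V|(s,a)>\lambda$ just before the pivot is appended. If the lists reach length $t$, let $\mW$ consist of the candidates with at least $\theta t$ misses. For each $(s,a)\in I\times B$, compute an estimate $\hat p_{sa}$ of $p_{sa}$ with error at most $\mu/(2\Delta)$ (Lemma \ref{lem:density}). Return $\mW$ and $\mH=\{\pm\hat p_{sa}\}$.

\begin{prop}\label{prop:scale}
Under the hypotheses of Proposition \ref{prop:me}, the following holds with probability at least $1-3t^2e^{-\ell}$. The procedure returns either a refutation or a matrix $\bar\Phi$ with
\[
\rho\big\{s:\max_a|\bar\Phi-Q_{\bar V}|(s,a)>3\lambda\big\}\le q .
\]
\end{prop}

\subsection{Combining the Scales}
Without incoherence, rare states can carry large errors. Large errors are cheap to detect, so we inspect many rows at coarse scales and few rows at fine scales. For $j=1,\dots,J$, Step 2 runs the procedure with fresh samples and
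\[
\lambda=\lambda_j,\qquad q=q_j=\frac{\lambda_J^2}{J\lambda_j^2}.
\]
If some call returns a pair $(\mW,\mH)$, Step 2 returns that pair. Otherwise, let $\bar\Phi_j$ be the outputs. Put $Q_0=0$, and let $Q_j$ be $\bar\Phi_j$ clipped entrywise to within $3\lambda_{j-1}$ of $Q_{j-1}$. Return $\hat Q=Q_J$.

\section{Degenerate Noise and Continuous Spaces}\label{sec:conc}

\subsection{State Concentrability}
Consider a pendulum-like system on $[0,1)^2$ with uniform $\rho$. The position evolves deterministically as $x'=x+v \bmod 1$. The next velocity $v'$ has conditional density at most $C_0$ under every state and action. Assumption \ref{as:dens} fails. However, at every time $v$ has density at most $C_0$ given $x$, so $x'$ has density at most $C_0$. Hence Assumption \ref{as:conc} holds with $C=C_0^2$.

\begin{thm}\label{thm:conc}
There is an absolute constant $c$ such that the following holds. Let $\gamma\in(0,1)$, let Assumption \ref{as:conc} hold, and let $Q^*$ have rank $r$ up to $\epsilon/(c\sqrt r\,CH)$. Then
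\[
(c\,rCH)^{r+c}\,\frac{|\mS|+|\mA|}{\epsilon^2}\,\log^5\frac{2|\mS||\mA|}{\epsilon\delta}
\]
samples suffice to find $\hat Q$ with $\|\hat Q-Q^*\|_{1,\infty}\le\epsilon$, with probability at least $1-\delta$.
\end{thm}

The algorithm is given in Appendix \ref{app:conc}. It finds a mixture of low-rank matrices whose Bellman residuals are small, on average, in each fixed column. What we need is accuracy at the pairs $(s,\pi^*(s))$. These form the diagonal of the array of pairs $(s,\pi^*(s'))$, so we must pass from a kernel to its trace.

\begin{lem}\label{lem:trace}
Let $\nu$ be a finite measure, and let $G(s,s')=F(s)^\top F'(s')$ with bounded measurable $F,F'$ taking values in $\mathbb R^k$. For $\alpha\in(0,1]$, and with norms in $L^2(\nu\otimes\nu)$,
\[
\int|G(s,s)|\,d\nu\le\sqrt k\,\|G\|,\qquad
\int G(s,s)\,d\nu\le\alpha\sqrt k\,\|G\|+(16/\alpha)^{k/4}\|G_+\|.
\]
\end{lem}

The first bound is classical, and its factor $\sqrt k$ would again force $\gamma$ to be small. In the second, we arrange that $G_+$ contains only statistical error. The propagated error is then multiplied by $\alpha\sqrt k$, which can be made much smaller than $1-\gamma$.

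\subsection{Continuous Spaces}

\begin{thm}\label{thm:cont}
Let $\mS=[0,1]^{d_1}$ and $\mA=[0,1]^{d_2}$. Let $Q^*(s,a)=\sum_{i=1}^rf_i(s)g_i(a)$ be $L$-Lipschitz in each argument. For every $\gamma\in(0,1)$,
\[
\widetilde O\big(\epsilon^{-(\max\{d_1,d_2\}+2)}\big)
\]
samples suffice to find, with probability at least $1-\delta$:
\begin{enumerate}
\item under Assumption \ref{as:conc}, a function $\hat Q$ with $\|\hat Q-Q^*\|_{1,\infty}\le\epsilon$ and a policy with $\rho(V^*-V^{\hat\pi})\le\epsilon$;
\item under Assumption \ref{as:dens}, given a $\kappa$-anchor set for $Q^*$, a function $\hat Q$ with $\|\hat Q-Q^*\|_\infty\le\epsilon$.
\end{enumerate}
Here $\widetilde O$ hides powers of $\log\frac1{\epsilon\delta}$ and factors depending only on $r,C,H,L,d_1,d_2$ and, in part 2, on $\kappa$ and $|\mS^\sharp|$.
\end{thm}

Part 2 is the guarantee of \cite{shah}, with the bound on $\gamma$ replaced by a bound on the transition density.

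\section{Discussion}\label{sec:disc}

\noindent{\bf The Rate.}
Let $P(\cdot|s,a)=\rho$ be uniform, so that $C=1$. Take scaled Bernoulli rewards whose means depend only on $s$, or only on $a$. Then $Q^*$ has rank one and determines $R=Q^*-\gamma\rho(\max_aQ^*)$. The task thus contains the estimation of $|\mS|$ means in average error, and of $|\mA|$ means in maximum error. For fixed $\gamma$, the order $(|\mS|+|\mA|)/\epsilon^2$ is therefore necessary.

\medskip\noindent{\bf Coverage Cannot Be Dropped from Theorems \ref{thm:main} and \ref{thm:conc}.}
Take a hub, an absorbing sink, and states $x_1,\dots,x_n$ with $n\le|\mA|$. Action $i\le n$ leads from the hub to $x_i$, and all other transitions lead to the sink. Let $\rho$ give mass $\frac13$ each to the hub and the sink, and $\frac1{3n}$ to each $x_i$. Both assumptions hold with $C=3n$. All rewards vanish, except possibly a reward $1-\gamma$ at one hidden pair $(x_i,a)$. Then $Q^*$ has rank at most two, and the hidden reward changes it by at least $\gamma(1-\gamma)/3$ in $\|\cdot\|_{1,\infty}$. Detecting that reward takes $\Omega(n|\mA|)$ samples, which is both $\Omega(C|\mA|)$ and $\Omega(|\mS||\mA|)$.

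\medskip\noindent{\bf Limitations.}
The exponent in Theorem \ref{thm:main} is large, and we have not optimized it. The population can have $(2t^2)^m$ members, so Algorithm \ref{alg} runs in time $e^{K}\poly(|\mS|,|\mA|,\log\frac1\delta)$. The algorithm behind Theorem \ref{thm:conc} enumerates a net of low-rank matrices. Both need to know $\rho$.

\section{Conclusion}
Under state coverage, low rank of $Q^*$ reduces the sample complexity from $|\mS||\mA|$ to $|\mS|+|\mA|$ at every discount factor, even when no other backup has low rank. Two questions remain. One is whether Theorem \ref{thm:main} can be achieved in polynomial time. The other is whether the exponential dependence on $r$ in Theorem \ref{thm:conc} is necessary.

\appendix

\section{Proof of Theorem \ref{thm:main}}

\subsection{Helper Lemmas}

\begin{lem}\label{lem:density}
Let $p$ be the density, with respect to $\rho$, of a distribution that we can sample. Then $n=\lceil64|\mS|\ell\Delta^2/\mu^2\rceil$ samples give $\hat p$ with $\|\hat p-p\|\le\mu/(2\Delta)$, with probability at least $1-e^{-\ell}$.
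\end{lem}
\begin{proof}
Average the vectors $\mathbf 1_{s'}/\rho(s')$ over the samples $s'$. They have mean $p$ and norm at most $\sqrt{2|\mS|}$, so $\E\|\hat p-p\|\le\sqrt{2|\mS|/n}$. Changing one sample changes $\|\hat p-p\|$ by at most $2\sqrt{2|\mS|}/n$. McDiarmid's inequality gives $\|\hat p-p\|\le4\sqrt{|\mS|\ell/n}$ with the stated probability.
\end{proof}

The lemma applies in Step 3(a). The sum there is $\rho(w)\le1$ times the density of the next state, when $s$ is drawn proportionally to $\rho w$ and action $\pi(s)$ is taken.

\begin{lem}\label{lem:bellman}
Let $V\in\mathbb R^\mS$ and $b=TV-V$. Then $\|(V^*-V)_+\|\le CH\|b_+\|$ and $\|(V-V^*)_+\|\le CH\|b_-\|$.
\end{lem}
\begin{proof}
For $f\ge0$, any policy $\pi$ and $n\ge1$, \eqref{eq:dens} gives $P_\pi^nf\le C\|f\|$ pointwise. So the positive operator $(\mathrm{Id}-\gamma P_\pi)^{-1}$ maps $f$ to a function of norm at most $CH\|f\|$. Let $\pi^*$ be optimal and let $\pi'$ be greedy for $Q_V$. Then
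\[
V^*-V\le b_++\gamma P_{\pi^*}(V^*-V),\qquad V-V^*\le b_-+\gamma P_{\pi'}(V-V^*).
\]
Rearrange each inequality and apply the corresponding inverse.
\end{proof}

\begin{lem}\label{lem:test}
Suppose $V^*\in\mK$, $\|\hat Q-Q_{\bar V}\|_{2,\infty}\le\eta$, and the estimate in Step 3(a), if needed, has the stated accuracy. Then cases (a) and (b) produce a refutation. In case (c), $\|\bar V-V^*\|\le\Delta/2$.
\end{lem}
\begin{proof}
Let $b=T\bar V-\bar V$. Both $b$ and $T_\pi\bar V-\bar V$ are within $\eta$ of $\hat b$ in norm. In case (a), $w\ge0$ and $V^*\ge T_\pi V^*$, so
\[
\ip h{V^*-\bar V}=\ip w{(\mathrm{Id}-\gamma P_\pi)(V^*-\bar V)}\ge\ip w{T_\pi\bar V-\bar V}\ge\|\hat b_+\|-\eta\ge\eta .
\]
In the other cases $\|b_+\|\le3\eta$, and Lemma \ref{lem:bellman} gives $\|(V^*-\bar V)_+\|\le3CH\eta$. By \eqref{eq:dens}, $V^*-T\bar V\le3C^2H\eta$ pointwise. Equivalently, $V^*-\bar V\le b+3C^2H\eta$. In case (b), $h\le0$ and $\|h\|=1$, so
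\[
\ip h{V^*-\bar V}\ge\ip hb-3C^2H\eta\ge\|\hat b_-\|-\eta-3C^2H\eta\ge\eta .
\]
In case (c), $\|b_-\|\le6C^2H\eta$. Lemma \ref{lem:bellman} then gives $\|\bar V-V^*\|\le9C^3H^2\eta=\Delta/2$.

It remains to check Definition \ref{def:ref} in cases (a) and (b). We have $\|\hat h\|\le3C$. Since $\mK$ has diameter at most $2\Delta$, we also have $\ip{\hat h}{V^*-\bar V}\ge\eta-\mu\ge\eta/2$. Every $V\in\mW$ therefore satisfies $\ip{\hat h}{V^*-V}\ge\eta/4\ge\mu$. The numbers $\ip{\hat h}{V-\bar V}$ have weighted mean zero and are at least $-6C\Delta$. If $x$ is the share of $\mW$, then $0\ge-6C\Delta x+(1-x)\eta/4$. Hence $x\ge\eta/(25C\Delta)\ge\theta$.
\end{proof}

\subsection{Proof of the Theorem}
Suppose that every call of Step 2 meets the conclusion of Proposition \ref{prop:me}, and every estimate in Step 3(a) is accurate. Consider a phase with $V^*\in\mK$. By Lemma \ref{lem:test}, every branching step uses a refutation.

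We claim that the population always contains a candidate $V$, of some depth $j$, with
\begin{equation}\label{eq:lineage}
\|V-V^*\|^2\le\Delta^2-\frac{j\mu^2}{9C^2}.
\end{equation}
Initially $V_0$ qualifies. If the qualifying candidate lies in $\mW$, choose $h\in\mH$ with $\ip h{V^*-V}\ge\mu$. Projection onto $\mK$ does not increase the distance to $V^*$. The corresponding child therefore has squared distance at most
\[
\|V-V^*\|^2-\frac{2\mu^2}{9C^2}+\frac{\mu^2\|h\|^2}{81C^4}\le\|V-V^*\|^2-\frac{\mu^2}{9C^2}.
\]
It satisfies \eqref{eq:lineage} with $j+1$. This forces $j+1\le m$, so the child is not discarded, and the claim follows.

Consequently the total weight is always at least $(4t^2)^{-m}$. On the other hand, the children of a candidate together carry at most half of its weight. Each branching step thus multiplies the total weight by at most $1-\theta/2$, and there are at most $2m\log(4t^2)/\theta$ such steps. The phase does not abort, so it ends in case (c) with $\|\bar V-V^*\|\le\Delta/2$. By induction, $V^*\in\mK$ in every phase.

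In the last phase, \eqref{eq:dens} gives $\|Q_{\hat V}-Q^*\|_\infty\le C\Delta/2$. Also $\|\hat Q-Q^*\|_{2,\infty}\le\eta+C\Delta/2\le\epsilon/2$. Returning to the original $\rho$ costs a factor of at most $\sqrt2$.

The number of iterations is moderate, and each uses fresh samples. A union bound over the first iteration that fails bounds the failure probability by a moderate multiple of $e^{-\ell}$. This is at most $\delta$ when $c$ is large enough. The sample bound follows from Proposition \ref{prop:me}, Lemma \ref{lem:density} and $\Delta\ge\epsilon/(4C)$. Finally, $\epsilon/\mu$ is moderate, so $\epsilon/K\le\mu$ in every phase, as Proposition \ref{prop:me} requires. \qed

\section{Proofs for Section \ref{sec:me}}

\subsection{Proof of Lemma \ref{lem:det}}
For the first claim, rescale so that $\lambda=1$. Put $Y=(\mathrm{Id}+XX^\top)^{-1}$ and $Y'=(\mathrm{Id}+X^\top X)^{-1}$. Then $\Psi(X)=\det\Gamma(X)$, where
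\[
\Gamma(X)=\begin{pmatrix}\mathrm{Id}&X\\-X^\top&\mathrm{Id}\end{pmatrix},\qquad
\Gamma(X)^{-1}=\begin{pmatrix}Y&-YX\\X^\top Y&Y'\end{pmatrix}.
\]
Write $u^\top=N(s,B)$, $v=N(I,a)$ and $z=N(s,a)-u^\top X^\top Yv$. The matrix $\Gamma(X)$ is a principal submatrix of $\Gamma(X')$, with Schur complement
\[
\begin{pmatrix}1+u^\top Y'u&z\\-z&1+v^\top Yv\end{pmatrix}.
\]
Its determinant is at least $1+z^2$, which proves the first claim.

For the second claim, all singular values of $X$ are at most $t$. The matrix is within $\lambda$ of rank $r$ in Frobenius norm, so $\sum_{i>r}\sigma_i^2\le\lambda^2$ by the Eckart--Young theorem. Hence $\prod_i(1+\sigma_i^2/\lambda^2)\le e(1+t^2/\lambda^2)^r$. \qed

\subsection{Proof of Proposition \ref{prop:scale}}
Imagine that the samples for all entries are drawn in advance and revealed when read. The candidates are leaves of a tree of depth at most $m$ and branching at most $2t^2$, so there are at most $(2t^2)^m$ of them. By Hoeffding's inequality, with probability at least $1-e^{-\ell}$,
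\begin{equation}\label{eq:table}
\|N_V-Q_V\|_\infty\le\lambda/(4t)\quad\text{for all candidates }V.
\end{equation}
Assume this. Since $V\mapsto Q_V$ is affine, $\|\bar N-Q_{\bar V}\|_\infty\le\lambda/4$. By \eqref{eq:dens}, any two candidates satisfy $\|N_V-N_{V'}\|_\infty\le2C\Delta+\lambda/2$.

\medskip\noindent{\bf If a matrix is returned.}
Given the samples and the current pivots, $\bar\Phi-\bar N$ is a fixed matrix. Suppose the rows containing an entry above $2\lambda$ in absolute value have mass more than $q$. Then the newly drawn states avoid them with probability at most $e^{-\ell}$. There are at most $t$ such checks, so the claimed bound fails with probability at most $te^{-\ell}$.

\medskip\noindent{\bf If $t$ pivots are found.}
We first show that each pivot is missed by a share larger than $2\theta$. Suppose otherwise, and write $D=2C\Delta+3\lambda$. Since $2\theta<\frac12$, the weighted median at the pivot lies between the predictions of two candidates that do not miss. All such predictions are within $D$ of one another, so none of them is clipped. The median is also within $D$ of every $N_V(s,a)$, so every clipped prediction is within $2D$ of its own $N_V(s,a)$. Therefore
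\[
|\bar\Phi-\bar N|(s,a)\le\lambda+4\theta D=\lambda+8\theta C\Delta+12\theta\lambda\le2\lambda,
\]
using $\theta C\Delta=\lambda_J/25$ and $\theta\le1/25$. This contradicts the choice of the pivot.

The weighted mean number of misses thus exceeds $2\theta t$. No candidate has more than $t$ misses, so $\mW$ has share at least $\theta$.

Let $V\in\mW$. The first part of Lemma \ref{lem:det} gives $\Psi(N_V(I,B))\ge2^{\theta t}$. By \eqref{eq:t} and the second part, some $(s,a)\in I\times B$ has $|N_V-M|(s,a)>\lambda/t$. Using \eqref{eq:table} and $\|Q^*-M\|_\infty\le\mu\le\lambda/(4t)$, we obtain
\[
|\ip{p_{sa}}{V^*-V}|\ge|Q^*-Q_V|(s,a)\ge\frac\lambda{2t}\ge2\mu .
\]
All the estimates $\hat p_{sa}$ are accurate with probability at least $1-t^2e^{-\ell}$. In that case $\|\hat p_{sa}\|\le3C$, and $|\ip{\hat p_{sa}}{V^*-V}|\ge\mu$ because $\|V^*-V\|\le2\Delta$. One of the two signs meets Definition \ref{def:ref}. The total failure probability is at most $(1+t+t^2)e^{-\ell}$. \qed

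\subsection{Proof of Proposition \ref{prop:me}}
Assume the conclusion of Proposition \ref{prop:scale} at all $J$ scales, and suppose that no refutation is returned. Call a row \emph{good at scale $j$} if $\bar\Phi_j$ is within $3\lambda_j$ of $Q_{\bar V}$ on that row.

If a row is good at scales $1,\dots,j$, then $Q_j$ is within $3\lambda_j$ of $Q_{\bar V}$ on it. This is clear for $j=0$. In the inductive step, the true value lies in the clipping interval, so clipping does not increase the error. Later scales move $Q_j$ by at most $\sum_{i\ge j}3\lambda_i=6\lambda_j$. A row whose first bad scale is $j$ therefore has final error at most $9\lambda_{j-1}=18\lambda_j$. Hence
\[
\|\hat Q-Q_{\bar V}\|_{2,\infty}^2\le9\lambda_J^2+\sum_{j=1}^J324\lambda_j^2q_j=333\lambda_J^2\le\eta^2 .
\]
Scale $j$ reads at most $t|\mS|+2t\ell J(\lambda_j/\lambda_J)^2|\mA|$ entries, with $n_{\lambda_j}$ samples each. It also uses Lemma \ref{lem:density} at most $t^2$ times. Since $t$, $m$, $J$, $\Delta/\lambda_J$ and $\Delta/\mu$ are moderate, the sample bound follows. \qed

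\section{Proof of Theorem \ref{thm:conc}}\label{app:conc}

The parameters in this appendix are unrelated to those of Section \ref{sec:alg}, and $\rho$ is not modified.

\subsection{Proof of Lemma \ref{lem:trace}}
Almost every $F(s)$ lies in the range of $\int FF^\top d\nu$, and likewise for $F'$. Whiten both maps on these ranges, and take a singular value decomposition of the matrix between them. This gives $G(s,s')=\sum_i\sigma_if_i(s)g_i(s')$ for all $s,s'$ outside one null set, with at most $k$ terms and orthonormal families $(f_i)$ and $(g_i)$. We may thus take $F=(\sqrt{\sigma_i}f_i)_i$ and $F'=(\sqrt{\sigma_i}g_i)_i$. For $w=|F|^2+|F'|^2$,
\[
\nu(w)=2\sum_i\sigma_i\le2\sqrt k\,\|G\|.
\]
Since $|G(s,s)|\le w(s)/2$, the first bound follows.

For the second bound, discard the points with $w=0$. Replace $\nu$, $F$, $F'$ by $w\nu$, $F/\sqrt w$, $F'/\sqrt w$. This leaves $\int G(s,s)\,d\nu$, $\|G\|$ and $\|G_+\|$ unchanged. Now $\nu$ has total mass at most $2\sqrt k\|G\|$, and $y=F+F'$ satisfies $|y|\le\sqrt2$.

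Partition the space into at most $(1+2\sqrt{2/\alpha})^k\le(16/\alpha)^{k/2}$ parts, on each of which $y$ has diameter at most $2\sqrt\alpha$. For $s,s'$ in the same part $U$,
\begin{align*}
G(s,s)+G(s',s')-G(s,s')-G(s',s)&=(F(s)-F(s'))^\top(F'(s)-F'(s'))\\
&\le\tfrac14|y(s)-y(s')|^2\le\alpha .
\end{align*}
If $\nu(U)>0$, integrate over $U\times U$, divide by $2\nu(U)$, and apply Cauchy--Schwarz:
\[
\int_UG(s,s)\,d\nu\le\|G_+\|_{L^2(U\times U)}+\frac\alpha2\nu(U).
\]
Sum over the parts and apply Cauchy--Schwarz once more. \qed

\subsection{Learning from a Finite Class}
We prove a statement for an arbitrary state space and a finite set $\mA_0\subset\mA$ of $A$ actions. Let $\mF$ be a finite class of functions $\mS\times\mA_0\to[-1,2]$ of rank at most $r$. For $Q\in\mF$, put
\[
V_Q=\max_{a\in\mA_0}Q(\cdot,a),\qquad Z_Q=Q-R-\gamma PV_Q .
\]
Let $\tau=2^{-J}$ for an integer $J\ge1$, and set
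\[
k=2r+1,\qquad\alpha=\frac1{8\sqrt k\,CH},\qquad\Lambda=(16/\alpha)^{k/4}.
\]
Let $\ell=\lceil c_1\log(\Lambda CA\log(3|\mF|)/(\tau\delta))\rceil$ for a sufficiently large absolute constant $c_1$.

\begin{prop}\label{prop:class}
Let Assumption \ref{as:conc} hold. Suppose some $Q^\circ\in\mF$ satisfies $|Q^\circ-Q^*|\le\tau/4$ on $\mS\times\mA_0$ and $|V_{Q^\circ}-V^*|\le\tau/4$ on $\mS$. Then $O\big((\log|\mF|+A\ell)\Lambda^2C^2\ell^4/\tau^2\big)$ samples suffice to find $\hat Q$ such that, with probability at least $1-\delta$,
\[
\int\max_{a\in\mA_0}|\hat Q-Q^*|(s,a)\,d\rho(s)\le72\sqrt k\,CH\tau .
\]
\end{prop}

\begin{proof}
{\bf A test for one action.}
To test $a$, draw $s\sim\rho$. Choose $j\in\{0,\dots,J\}$ with probability $4^{-j}/2$, and do nothing with the remaining probability. Draw $18\ell4^j$ samples at $(s,a)$. Reject every $Q$ for which the empirical estimate of $Z_Q(s,a)$ exceeds $2^{-j}$ in absolute value.

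For fixed $Q$, Hoeffding's inequality shows that this estimate has error at most $2^{-j}/2$ with probability at least $1-2e^{-\ell}$. Since $|Z_{Q^\circ}|\le\tau/2$, a test rejects $Q^\circ$ with probability at most $2e^{-\ell}$.

Put $W_Q=|Z_Q|\mathbf 1\{|Z_Q|\ge2\tau\}$, and note that $|Z_Q|\le3$. If $W_Q(s,a)>0$, some $j\le J$ satisfies $W_Q(s,a)/4\le2^{-j}\le W_Q(s,a)/2$. The probability $q_Q(a)$ that a test of $a$ rejects $Q$ therefore satisfies
\begin{equation}\label{eq:reject}
q_Q(a)\ge\|W_Q(\cdot,a)\|^2/64 .
\end{equation}

\medskip\noindent{\bf A run at level $v$.}
Start with $\mG_1=\{Q\in\mF:\rho(V_Q)\le v\}$ and weight $1$ on each action. Perform
\[
n=\big\lceil64(6\log|\mF|+10A\ell)\Lambda^2C^2(J+2)/\tau^2\big\rceil
\]
rounds. In round $i$, let $p_i$ be the average of the uniform distribution on $\mA_0$ and the normalized weights. Test an action $a_i\sim p_i$. Delete the rejected functions to form $\mG_{i+1}$, and let $y_i$ be the fraction deleted. Multiply the weight of each $a$ by $1+x_i(a)$, where
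\[
x_i(a)=\frac{y_i\mathbf 1\{a_i=a\}}{2Ap_i(a)}\in[0,1].
\]
The run \emph{fails} if the class is or becomes empty. Otherwise it returns the average, over $i\le n$, of the uniform distributions on the $\mG_i$.

In a run that does not fail, $\sum_iy_i\le\log|\mF|$. Round $i$ multiplies the total weight by at most $1+y_i/A$. Since $1+x\ge2^x$ on $[0,1]$, every action satisfies
\[
\sum_ix_i(a)\le\frac{\log A+A^{-1}\log|\mF|}{\log2}.
\]
The conditional mean of $x_i(a)$ is $\bar q_i(a)/(2A)$, where $\bar q_i(a)$ is the average of $q_Q(a)$ over $\mG_i$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_i\big(\bar q_i(a)/(4A)-x_i(a)\big)$ is a supermartingale. So, outside an event of probability $Ae^{-\ell}$, a run that does not fail has $\sum_i\bar q_i(a)\le6\log|\mF|+10A\ell$ for all $a$. By \eqref{eq:reject}, its mixture satisfies
\begin{equation}\label{eq:mix}
\E_Q\|W_Q(\cdot,a)\|^2\le\omega^2\quad\text{for all }a\in\mA_0,\qquad\omega=\frac{\tau}{\Lambda C\sqrt{J+2}}.
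\end{equation}

\medskip\noindent{\bf The algorithm.}
The run at $v=-2$ fails. If $Q^\circ$ is never rejected, no run at a level $v\ge\rho(V_{Q^\circ})$ fails. Bisection over the multiples of $\tau$ in $[-2,2]$ finds, in $O(J)$ runs, a level $v$ whose run succeeds while the run at $v-\tau$ fails. Then $v\le\rho(V_{Q^\circ})+\tau$. We output the mean $\hat Q=\E_QQ$ of the mixture at level $v$.

The costs of the tests are independent, with mean $O(J\ell)$ and maximum $18\ell/\tau^2\le\ell n$. By a Chernoff bound, a run costs $O(n\ell^2)$ samples with probability at least $1-e^{-\ell}$. We abort if it costs more. This gives the sample bound. By the choice of $\ell$, all the exceptional events together have probability at most $\delta$.

\medskip\noindent{\bf Contraction.}
Fix $Q$ in the support of the mixture. Put
\[
D=Q^\circ-Q,\qquad f=V_{Q^\circ}-V_Q,\qquad\beta=\sup_{\nu\in\mR}\nu(f_+).
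\]
Since $\rho(f)\ge-\tau$, we have $\rho(f_-)\le\beta+\tau$. Define
\[
u=3\tau+\gamma\max_{a\in\mA_0}Pf_+(\cdot,a),\qquad u'=3\tau+\max_{a\in\mA_0}Pf_-(\cdot,a),\qquad g=u+u'.
\]
From $D=\gamma Pf+Z_{Q^\circ}-Z_Q$ we get
\begin{equation}\label{eq:sandwich}
-u'(s)-W_Q(s,a)\le D(s,a)\le u(s)+W_Q(s,a).
\end{equation}
The set $\mR$ is closed under $\nu\mapsto\nu P_\pi$. Hence every $\nu\in\mR$ satisfies
\begin{equation}\label{eq:ug}
\nu(u)\le\gamma\beta+3\tau,\qquad\nu(g)\le2C\beta+7C\tau .
\end{equation}
Since $6\tau\le g\le12$, we can partition $\mS$ into at most $J+2$ sets, on each of which $g$ varies by a factor of at most $2$. If $U$ lies in one of these sets, the kernel $(s,s')\mapsto g(s)$ has $L^2(\nu\otimes\nu)$ norm at most $2\int_Ug\,d\nu$ on $U\times U$.

For $\pi:\mS\to\mA_0$, let $w_Q(\pi)$ be the $L^2(\rho\otimes\rho)$ norm of $(s,s')\mapsto W_Q(s,\pi(s'))$. By \eqref{eq:mix}, $\E_Qw_Q(\pi)\le\omega$ for every $\pi$ that does not depend on the draw of $Q$.

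Let $\pi^\circ$ be greedy for $Q^\circ$, and put $G(s,s')=D(s,\pi^\circ(s'))-u(s)$. This kernel has rank at most $k$, and $f(s)\le u(s)+G(s,s)$. By \eqref{eq:sandwich},
\[
G_+(s,s')\le W_Q(s,\pi^\circ(s')),\qquad|G(s,s')|\le g(s)+W_Q(s,\pi^\circ(s')).
\]
Fix $\nu\in\mR$. Apply the second bound of Lemma \ref{lem:trace} to $\nu$ restricted to the intersection of $\{f>0\}$ with each set of the partition, and sum. Using $\nu\le C\rho$, $\alpha\sqrt k\le\Lambda$ and Cauchy--Schwarz, we obtain
\[
\nu(f_+)\le\nu(u)+2\alpha\sqrt k\,\nu(g)+2\Lambda C\sqrt{J+2}\;w_Q(\pi^\circ).
\]
By \eqref{eq:ug} and the choice of $\alpha$, the first two terms total at most $(\gamma+\frac1{2H})\beta+5\tau$. Take the supremum over $\nu$ and rearrange:
\[
\beta\le10H\tau+4H\Lambda C\sqrt{J+2}\;w_Q(\pi^\circ),\qquad\text{so}\qquad\E_Q\beta\le14H\tau .
\]

\medskip\noindent{\bf Accuracy of the mean.}
Let $\bar\pi(s)$ maximize $|\hat Q-Q^\circ|(s,\cdot)$. This map depends on the mixture but not on the draw of $Q$. Apply the first bound of Lemma \ref{lem:trace} to $D(s,\bar\pi(s'))$, under $\rho$, on each set of the partition. With \eqref{eq:sandwich} and \eqref{eq:ug}, this gives
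\begin{align*}
\int\max_{a\in\mA_0}|\hat Q-Q^\circ|\,d\rho&\le\E_Q\int|D(s,\bar\pi(s))|\,d\rho\\
&\le\sqrt k\;\E_Q\big[2\rho(g)+\sqrt{J+2}\;w_Q(\bar\pi)\big]\le71\sqrt k\,CH\tau .
\end{align*}
Adding $|Q^\circ-Q^*|\le\tau/4$ completes the proof.
\end{proof}

\subsection{Proof of the Theorem}
We use barycentric spanners \cite{ak}. A finite family of vectors spanning a space of dimension $n$ contains a basis in which every member has coefficients in $[-1,1]$. Indeed, by Cramer's rule, any basis of maximum volume works.

Let $\tau$ be the largest power of two that is at most $\epsilon/(72\sqrt k\,CH)$. For large $c$, we have $\|Q^*-M\|_\infty\le\tau/8$. A spanner of the columns of $M$ factors it as a product of $|\mS|\times r$ and $r\times|\mA|$ matrices, with entries in $[-2,2]$ and $[-1,1]$ respectively. Rounding both factors toward zero, to multiples of $\tau/(24r)$, changes the product by at most $\tau/8$ entrywise.

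Let $\mF$ consist of all products of such rounded factors whose entries lie in $[-1,2]$. Then $\log|\mF|=O(r(|\mS|+|\mA|)\log(r/\tau))$, and Proposition \ref{prop:class} applies with $\mA_0=\mA$. Since $\Lambda^2=(128\sqrt k\,CH)^{r+1/2}$, the stated bound follows. \qed

\section{Proofs of Corollary \ref{cor:sup} and Theorem \ref{thm:cont}}

\begin{proof}[Proof of Corollary \ref{cor:sup}]
Let $n=|\mS^\sharp|$ and $\epsilon'=\epsilon/(10\kappa n)$. Apply Theorem \ref{thm:main} with accuracy $\epsilon'$ and failure probability $\delta/2$. Estimate entries of $Q_{\hat V}$ from $O(\log(2|\mS||\mA|/\delta)/\epsilon'^2)$ fresh samples each. With probability at least $1-\delta$, this gives access to a matrix $N$ with $\|N-M\|_\infty\le3\epsilon'$.

Read the rows in $\mS^\sharp$, and take a barycentric spanner $B$ of the columns of $N(\mS^\sharp,\mA)$. Then $|B|\le n$, and $N(\mS^\sharp,a)=\sum_{b\in B}c_{ab}N(\mS^\sharp,b)$ with $|c_{ab}|\le1$. Read the columns in $B$ and output
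\[
\hat Q(s,a)=\sum_{b\in B}c_{ab}N(s,b).
\]
The quantity $|M(s,a)-\sum_bc_{ab}M(s,b)|$ is at most $3(n+1)\epsilon'$ on the anchor rows. It is therefore at most $3\kappa(n+1)\epsilon'$ on all rows. Hence $\|\hat Q-Q^*\|_\infty\le(3\kappa(n+1)+3n+1)\epsilon'\le\epsilon$.

For the second claim, let $u(s)$ list the values at $s$ of an $L^2(\rho)$-orthonormal basis of the column space. Then $|u(s)|\le\kappa_0$. For $n$ independent draws $s_i\sim\rho$, the matrix Chernoff bound \cite{tropp} gives $\Sigma=\frac1n\sum_iu(s_i)u(s_i)^\top\succeq\frac12\mathrm{Id}$ with probability at least $1-re^{-n/(8\kappa_0^2)}$. Row $s$ is then the combination of the rows $s_i$ with coefficients $u(s)^\top\Sigma^{-1}u(s_i)/n$. By Cauchy--Schwarz, their $\ell_1$ norm is at most $(u(s)^\top\Sigma^{-1}u(s))^{1/2}\le\sqrt2\kappa_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
Take $\beta$-nets $\mS_0$ and $\mA_0$ of sizes $O(\beta^{-d_1})$ and $O(\beta^{-d_2})$. Let $\phi:\mS\to\mS_0$ be a nearest-neighbor map. The restriction $M$ of $Q^*$ to the nets has rank at most $r$, and
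\begin{equation}\label{eq:net}
\Big|\max_{a\in\mA_0}M(\phi(s),a)-V^*(s)\Big|\le2L\beta\quad\text{for all }s.
\end{equation}

For part 1, take $\tau$ of order $\epsilon/(\sqrt r\,C^2H^2)$, with a small enough constant, and $\beta=\tau/(16(L+1))$. Form the class of rounded products on $\mS_0\times\mA_0$ as in Appendix \ref{app:conc}, and compose its members with $\phi$. By \eqref{eq:net}, Proposition \ref{prop:class} applies to this class in the original MDP. Extend its output to $\mA$ by nearest neighbors, which adds at most $L\beta$ to the error. The policy guarantee follows from \eqref{eq:policy}.

For part 2, add $\mS^\sharp$ to $\mS_0$. Consider the finite MDP on $\mS_0\times\mA_0$ in which each next state $s'$ is replaced by $\phi(s')$. It satisfies Assumption \ref{as:dens} for the image of $\rho$ under $\phi$. By \eqref{eq:net}, $M$ satisfies its Bellman equation up to $2L\beta$. Its optimal $Q$-function is therefore within $2HL\beta$ of $M$. We can choose $\beta^{-1}=\widetilde O(1/\epsilon)$ so that Corollary \ref{cor:sup} applies at accuracy $\epsilon/2$ and $2(H+1)L\beta\le\epsilon/2$. The nearest-neighbor extension of its output is then within $\epsilon$ of $Q^*$.

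In both parts, the number of samples is $\widetilde O\big((\beta^{-d_1}+\beta^{-d_2})/\epsilon^2\big)=\widetilde O\big(\epsilon^{-(\max\{d_1,d_2\}+2)}\big)$.
\end{proof}

\end{document}
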